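# Contingent Duration-Differentiated Services: What Can Be Promised Without a Forecast

Claude

*Autonomous unpublished manuscript*

**Abstract.** A duration-differentiated load needs 1 kW in a given number of time slots and does not care which. A fixed set of such loads can be served without a forecast whenever the supply is adequate for it. We ask what a supplier can promise when it does not know how much demand the supply will support and cannot buy extra power. A *contingent menu* is a list of clauses of the form "if the supply turns out to be adequate for this demand, then these loads receive these durations." We give explicit inequalities under which a simple index policy honors all the clauses at once. On sufficiently long horizons the inequalities are also necessary, even for randomized policies.

Several sharp bounds follow. If durations are at most $m$ and an oracle could complete $n$ contracts, a causal policy completes at least $\lfloor n/H_m\rfloor$, where $H_m$ is the harmonic number. This factor is optimal once the horizon has $2m-1$ slots. For identical consumers with any non-decreasing utility, the same factor holds for social welfare, up to the utility of one consumer. With two or more such consumers, a forecast is worthless exactly when the utility is convex or concave. The method also gives the optimal competitive ratio of online preemptive machine covering on any number of identical machines and, when idle time is allowed, on machines of arbitrary speeds.

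## I. Introduction

Flexible loads allow consumption to follow renewable generation. Nayyar, Negrete-Pincetic, Poolla and Varaiya [1] model this flexibility by duration-differentiated (DD) loads, each of which requires 1 kW in any $h$ of $T$ slots. In their model, forecasts are unnecessary for operations. An adequate supply can be allocated slot by slot, and an inadequate one can be topped up at run time as cheaply as by an oracle.

These results concern one fixed demand. A supplier with no backup source must also decide *which* demand to serve, and the answer depends on a supply that it has not yet seen. It may want to serve its priority customers on a poor day and everyone on a good day, or to complete as many contracts as the day allows. The market analysis of [1] avoids this difficulty by treating the forecast as exact. In this paper we determine which supply-dependent commitments can be met with no forecast.

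### A. Prior Work

**Differentiated energy services.** The adequacy condition of [1] is a form of the Gale–Ryser theorem [2], [3]. It has been extended to a continuum of loads [4], to rate constraints [5], and to individual arrivals and deadlines [6]. A causal policy that minimizes unserved energy is also known for storage fleets [7]. In these results the obligation to be met is not contingent on the supply. Contingent obligations are the basis of priority service [8] and interruptible contracts [9], which do not have the inter-temporal constraints of DD loads. We are not aware of an adequacy theorem that combines the two features.

**Online covering.** The closest results are those of Jiang, Tan and He [10] on online preemptive machine covering. They prove lower bounds of $H_m$ for $m$ identical machines and $m$ for uniform machines with worst-case speeds, and they give optimal algorithms for two machines. To our knowledge, matching algorithms were not known for $m\ge3$. For the opposite objective, the makespan, optimal algorithms for all speeds are due to Ebenlendr, Jawor and Sgall [11].

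Completing contracts of equal duration is also a case of class-constrained bin covering, with each color arriving in one batch. Epstein, Imreh and Levin [12] prove a harmonic lower bound for the general version of that problem; see [13] for later work. A logarithmic loss for equal durations is therefore to be expected, and we do not claim it as new. Our lower bounds use the standard device of this literature, in which small inputs are followed by very large ones. Our policy is in the spirit of service-curve scheduling [14], which meets a min-plus guarantee by serving the earliest virtual deadline.

### B. Main Contributions

Section III contains the main result, an adequacy test for arbitrary contingent menus. It is sufficient on every horizon and necessary on long horizons. The test shows that only one kind of supply has to be examined: a trickle followed by a few abundant slots. The Least Margin First policy extends any plan for a trickle to all supply profiles. As a first application, we find the exact worst-case reserve factor needed to honor a priority list.

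Section IV characterizes, for every demand profile, the guarantees on the number of completed contracts that can be met on all horizons. Equal durations are the worst case, and this gives the optimal factor $H_m$ for arbitrary durations up to $m$. Section V treats social welfare without purchases. Section VI allows unequal power levels. There we match the lower bound of [10] for identical machines, and we find the optimal ratio for every speed vector when idle time is allowed. Section VII concludes, and the proofs are in the Appendix.

### Notation

We write $a^+=\max(a,0)$ and $H_m=1+\frac12+\dots+\frac1m$. For a finite non-negative vector $\mathbf a$ and an integer $j\ge0$, the *tail sum* $R_j(\mathbf a)$ is the sum of the entries left after the $j$ largest are deleted. It is zero if none are left. With the orientation used in [1], $\mathbf a\prec^w\mathbf b$ means that $R_j(\mathbf a)\le R_j(\mathbf b)$ for all $j\ge0$.

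## II. Problem Statement

There are $N$ loads and $T$ slots. The supply profile $\mathbf p=(p_1,\dots,p_T)$ has non-negative integer entries, and no other power is available. In slot $t$, a *causal policy* sees $p_1,\dots,p_t$ and gives 1 kW to each of at most $p_t$ loads. Let $x_i(t)$ be the number of slots that load $i$ has received by the end of slot $t$. An *oracle* knows $\mathbf p$ in advance. For a randomized policy, guarantees are required in expectation for each fixed $\mathbf p$.

A demand profile $\mathbf h\in\mathbb Z_+^N$ has demand-duration vector $\mathbf d(\mathbf h)$, where $d_s=|\{i:h_i\ge s\}|$. Thus

$$R_j(\mathbf d(\mathbf h))=\sum_i(h_i-j)^+ .\tag{1}$$

The supply is *adequate* for $\mathbf h$ if an oracle can give every load $i$ its $h_i$ slots. By [1, Theorem 1(b)],

$$\mathbf p\text{ is adequate for }\mathbf h\iff \mathbf d(\mathbf h)\prec^w\mathbf p.\tag{2}$$

We write $\mathbf h^{(k)}=(h_1,\dots,h_k,0,\dots,0)$ for the demand of the first $k$ loads.

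### A. Honoring contingent promises

**Definition 1 (Contingent menu).** A *menu* is a finite list of clauses $(\mathbf b^k,\mathbf g^k)$. The *trigger* $\mathbf b^k$ is a finite vector whose non-zero entries are at least $1$. The *promise* $\mathbf g^k\in\mathbb Z_+^N$ is a demand profile. A policy *honors* the menu on horizon $T$ if, for every $\mathbf p\in\mathbb Z_+^T$ and every $k$,

$$\mathbf b^k\prec^w\mathbf p\implies x_i(T)\ge g^k_i\ \text{ for all }i.$$

By (2), the trigger $\mathbf d(\mathbf h)$ expresses the condition "the supply is adequate for $\mathbf h$." The promises name individual loads, and neither the triggers nor the promises need be nested.

**Problem 1.** Which menus can be honored by a causal policy?

### B. The value of a forecast

A supplier may care only about the number of loads that are fully served, or about the total utility $\sum_iU_i(x_i(T))$.

**Problem 2.** For these objectives, how much of the oracle's performance can a causal policy guarantee?

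## III. Causal Adequacy Results

### A. The adequacy condition

Suppose that $E$ units of energy have trickled in. If $R_j(\mathbf b^k)\le E$, then $j$ abundant slots would trigger clause $k$. Those slots can give load $i$ only $j$ more units, so it must already hold $g_i^k-j$.

**Definition 2 (Exposure).** For an integer $E\ge0$, the *exposure* of a menu to load $i$ is

$$y_i(E)=\max\{(g_i^k-j)^+:\ k\text{ a clause},\ j\ge0,\ R_j(\mathbf b^k)\le E\}.\tag{3}$$

The total exposure cannot exceed the energy received. Our main result is that there is no other obstruction.

**Theorem 1 (Causal Adequacy).** Consider a menu whose promised durations are at most $m$. Let $\ell\ge1$ be an integer lower bound on the non-zero entries of its triggers; $\ell=1$ is always allowed.

(a) If

$$\sum_{i=1}^N y_i(E)\le E\qquad\text{for all integers }E\ge0,\tag{4}$$

then one deterministic causal policy honors the menu on every horizon.

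(b) If (4) fails and $T\ge m+Nm/\ell$, then no causal policy, deterministic or randomized, honors the menu on horizon $T$.

*Proof.* See Appendix B.

The left side of (4) is at most $Nm$, so only the values $E<Nm$ have to be checked.

**Example 1.** For the single clause $(\mathbf d(\mathbf h),\mathbf h)$, let $j$ be the least index with $R_j(\mathbf d(\mathbf h))\le E$. By (1), the total exposure equals $R_j(\mathbf d(\mathbf h))$, so (4) holds. This recovers the fact, proved in [1], that an adequate supply can be allocated causally.

**Example 2.** Let $\mathbf h=(1,2)$. Promise to serve load 1 whenever the supply is adequate for it, and both loads whenever it is adequate for both. Then $\mathbf y(1)=(1,1)$, and (4) fails. Indeed, the profiles $(1,0)$ and $(1,2)$ require different decisions in the first slot. If load 2 has priority instead, the exposures at $E=1,2,3$ are $(0,1)$, $(0,2)$ and $(1,2)$, and the menu can be honored.

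### B. Least Margin First allocation

A *plan* is a non-decreasing map $\mathbf y:\mathbb Z_+\to\mathbb Z_+^N$ that satisfies (4). It specifies what each load should hold after $E$ units have arrived one at a time. Its *thresholds* are $c_i(s)=\min\{E:y_i(E)\ge s\}$, with $\min\emptyset=\infty$.

**Definition 3 (LMF Allocation).** Fix a plan. In slot $t$, a load with $x=x_i(t-1)$ has *margin*

$$\mu_i(t)=\max_{0\le j\le x}\big[c_i(x+1-j)-R_j(p_1,\dots,p_t)\big].$$

The *Least Margin First* (LMF) policy serves the $p_t$ loads with the smallest finite margins, breaking ties arbitrarily. If fewer than $p_t$ margins are finite, it serves all of those loads.

The margin is the amount of further trickle after which the load would be owed another slot.

**Theorem 2.** For every plan and every supply profile, LMF achieves

$$x_i(t)\ \ge\ \min_{j\ge0}\big[\,j+y_i\big(R_j(p_1,\dots,p_t)\big)\big]\qquad\text{for all }i,t.\tag{5}$$

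*Proof.* See Appendix B.

### C. Priority service

List the loads in order of priority. For $\rho\ge1$, the *priority menu with reserve factor $\rho$* has the clauses $(\rho\,\mathbf d(\mathbf h^{(k)}),\mathbf h^{(k)})$ for $k=1,\dots,N$. It promises to serve the first $k$ loads whenever the supply covers their demand $\rho$ times over. An oracle can honor it with $\rho=1$.

**Theorem 3 (Priority Service).** Let all durations be at most $m$.

(a) Every priority list can be honored causally with $\rho=m$.

(b) Every list with $h_1\ge\dots\ge h_N$ can be honored causally with $\rho=H_m$.

In each case, no smaller factor works for all such lists and all horizons.

*Proof.* See Appendix C.

## IV. The Supplier's Completion Problem

Now number the loads so that $1\le h_1\le\dots\le h_N\le m$. Load $i$ is *completed* if $x_i(T)\ge h_i$. Let $n^*(\mathbf p)$ be the largest number of loads that an oracle can complete. By (1) and (2), it is the largest $k$ for which $\mathbf p$ is adequate for $\mathbf h^{(k)}$.

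A *guarantee* is a non-decreasing function $f:\{0,\dots,N\}\to\{0,\dots,N\}$ with $f(0)=0$. It is *attainable* for $\mathbf h$ if, on every horizon, some causal policy always completes at least $f(n^*(\mathbf p))$ loads. The policy is free to choose which loads. Define

$$u_s=|\{i:h_i<s\}|,\qquad \kappa_s(E)=\max\Big\{k\le N:\sum_{i\le k}(h_i-s+1)^+\le E\Big\}.$$

**Theorem 4 (Attainable Guarantees).** The following hold whether or not randomization is allowed.

(a) The guarantee $f$ is attainable for $\mathbf h$ if and only if

$$\sum_{s=1}^m\big(f(\kappa_s(E))-u_s\big)^+\le E\qquad\text{for all integers }E\ge0.\tag{6}$$

(b) It is attainable for every profile of $N$ loads with durations at most $m$ if and only if

$$\sum_{s=1}^m f\big(\min(N,\lfloor Z/s\rfloor)\big)\le Z\qquad\text{for all integers }Z\ge0.\tag{7}$$

*Proof.* See Appendix D.

Two choices of $f$ give the optimal multiplicative and additive losses.

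**Theorem 5 (Value of a Forecast).**

(a) For every demand profile with durations at most $m$, a deterministic causal policy completes at least $\lfloor n^*/H_m\rfloor$ loads. Conversely, fix $T\ge2m-1$, a factor $\rho<H_m$ and a constant $C$. For some such demand profile, no causal policy, even randomized, guarantees $n^*/\rho-C$ completions.

(b) For every demand profile, a deterministic causal policy completes at least $n^*-\lceil N/e\rceil$ loads. If an integer $K\ge0$ can replace $\lceil N/e\rceil$ for all durations and horizons, then $K\ge(N+1)/e-1$.

*Proof.* See Appendix E.

**Remark 1.** Such guarantees conflict with serving everyone whenever that is possible, as the least-laxity policy of [1] does. Let all durations equal $m$, and suppose that $f(N)=N$. Putting $Z=(m-1)N$ in (7) gives $f(\lfloor(1-1/m)N\rfloor)=0$. So on long horizons any policy with this property sometimes completes no contract, although an oracle completes all but $\lceil N/m\rceil$.

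## V. Social Welfare Without Certainty Equivalence

Consumer $i$ has a non-decreasing utility $U_i$, with $U_i(0)=0$ and increments $\delta_i(s)=U_i(s)-U_i(s-1)$. Let $W^*(\mathbf p)$ be the largest total utility that an oracle can achieve. We call the consumers *ordered* if $\delta_1(s)\ge\dots\ge\delta_N(s)$ for every $s$. Identical consumers are ordered.

**Theorem 6 (Social Welfare).**

(a) Suppose that the consumers are ordered and that $\delta_i(s)=0$ for $s>m$. Then LMF with the plan

$$y_i(E)=\min\big(m,\lfloor E/(iH_m)\rfloor\big)$$

achieves welfare at least $W^*/H_m-U_1(m)$. For $T\ge2m-1$, the factor $H_m$ cannot be improved uniformly in $N$, even for identical consumers whose utility is known.

(b) Suppose that $N\ge2$ consumers have the same utility $U$. Some causal policy achieves $W^*(\mathbf p)$ for every $\mathbf p\in\mathbb Z_+^T$ if and only if $U$ is convex or concave on $\{0,\dots,T\}$.

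*Proof.* See Appendix F.

The policy in (a) uses only $m$ and the order of the consumers, and one may always take $m=T$. Part (b) explains the two utility classes studied in [1]: in the absence of purchases, they are exactly those for which treating the forecast as exact does not overstate the achievable welfare.

**Remark 2.** The ordering in (a) matters. Take $n$ all-or-nothing consumers of each duration $s\le m$, with value $M^s$, and let $p_1=n$. Some class $s$ receives at most $n/m$ units in the first slot. If exactly $s-1$ abundant slots follow, the policy earns at most $nM^s/m+mnM^{s-1}$, whereas the oracle earns at least $nM^s$. Letting $M$ and $n$ grow shows that the factor for unordered consumers is at least $m$.

**Remark 3.** Purchases are excluded because no bounded factor is possible with them. Use the data of [1, Example 3], namely $T=2$, $U(1)=0$, $U(2)=10$ and price $8$, with $N$ consumers. A policy that buys $a$ units in an empty first slot earns at most $-6a$ on the supply $(0,0)$ and at most $2a$ on $(0,N)$. The oracle earns $0$ and $2N$.

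## VI. Services With Unequal Power Levels

We now consider a continuum of identical loads, indexed by $z>0$. Each must run $m$ steps, which last one slot each and draw powers $v_1\ge\dots\ge v_m>0$. The steps may be run in any order, at most one per slot. Supplies are non-negative real numbers, and the power drawn in slot $t$, integrated over $z$, may not exceed $p_t$. Let $z^*(\mathbf p)$ be the supremum of the measure of the loads that an oracle can complete. Put

$$V_j=\sum_{s>j}v_s,\qquad \rho(\mathbf v)=\sum_{s=1}^m\frac{v_s}{v_s+v_{s+1}+\dots+v_m}.$$

**Theorem 7.**

(a) A deterministic causal policy, which draws exactly $p_t$ in each slot, completes every load $z\le z^*(\mathbf p)/\rho(\mathbf v)$. If the $v_s$ are equal, the loads that have run any given step always form an initial interval.

(b) If $T\ge2m-1$ and $\rho<\rho(\mathbf v)$, then no causal policy, even randomized, completes a measure $z^*(\mathbf p)/\rho$ of loads for every $\mathbf p$.

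*Proof.* See Appendix G.

**Remark 4.** Read $z$ as time, step $s$ as a machine of speed $v_s$, and slot $t$ as a job of size $p_t$ that must be scheduled on arrival. The limit of one step per slot says that a job never runs on two machines at once. A completed load is an instant at which all machines are busy. This is the online preemptive machine covering problem of [10], in the version that allows idle time and maximizes the initial period in which all machines are busy.

Theorem 7 shows that its optimal deterministic and randomized ratios both equal $\rho(\mathbf v)$, for all $m$ and all speeds. For identical machines $\rho(\mathbf v)=H_m$ and our schedule inserts no idle time, so the result also holds when idle time is forbidden.

## VII. Conclusions and Future Work

We have extended adequacy from a single DD demand to arbitrary menus of supply-contingent demands. A menu can be honored without a forecast on all horizons exactly when its total exposure never exceeds the energy received. The resulting bounds show that the value of a forecast depends on how a shortfall is measured. Measured in purchased energy, a forecast is worth nothing [1]. Measured in completed contracts, it is worth a factor $H_m$ in the worst case.

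Our test need not be necessary on short horizons. For instance, if every duration equals $T$, a fixed priority order matches the oracle. We do not know an exact test for each fixed $T$. The optimal factor for unordered consumers also remains open, as does the extension to individual arrivals and deadlines.

## Appendix

### A. Test profiles

Fix integers $E,j\ge0$ and $M\ge\ell\ge1$. The *test profile* $\mathbf p^{E,j}$ opens with $\lceil E/\ell\rceil$ slots that carry $E$ units in total, $\ell$ in each except possibly the last. These are followed by $j$ slots of supply $M$, and then by zeros. The opening does not depend on $j$.

**Lemma 1.** Suppose that the non-zero entries of $\mathbf b$ are at least $\ell$, that $R_0(\mathbf b)\le M$, and that $R_j(\mathbf b)\le E$. Then $\mathbf b\prec^w\mathbf p^{E,j}$.

*Proof.* For $r<j$ we have $R_r(\mathbf p^{E,j})\ge M\ge R_r(\mathbf b)$. For $r\ge0$ we have $R_{j+r}(\mathbf p^{E,j})=(E-r\ell)^+$. Deleting a further entry of $\mathbf b$ lowers its tail sum by at least $\ell$, unless that sum is already zero. Hence $R_{j+r}(\mathbf b)\le(E-r\ell)^+$. ∎

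### B. Proofs of Theorems 1 and 2

**Proof of Theorem 2.** For an integer $\theta\ge0$, define

$$a_i^t(\theta)=\min_{J\subseteq\{1,\dots,t\}}\Big[\,|J|+y_i\Big(\theta+\sum_{\tau\le t,\ \tau\notin J}p_\tau\Big)\Big]=\min_{j\ge0}\big[\,j+y_i\big(\theta+R_j(p_1,\dots,p_t)\big)\big].$$

The two expressions agree because $y_i$ is non-decreasing. Separating the cases $t\notin J$ and $t\in J$ gives

$$a_i^0(\theta)=y_i(\theta),\qquad a_i^t(\theta)=\min\big\{a_i^{t-1}(\theta+p_t),\ 1+a_i^{t-1}(\theta)\big\}.\tag{8}$$

We prove by induction on $t$ that

$$\sum_i\big(a_i^t(\theta)-x_i(t)\big)^+\le\theta\qquad\text{for all integers }\theta\ge0.\tag{9}$$

The case $\theta=0$ of (9) is (5). For $t=0$, inequality (9) is (4).

Let $t\ge1$, fix $\theta$, and put $S=\{i:a_i^t(\theta)>x_i(t-1)\}$. Only loads in $S$ contribute to (9). With $x=x_i(t-1)$, load $i$ lies in $S$ exactly when

$$y_i\big(\theta+R_j(p_1,\dots,p_t)\big)\ge x+1-j\qquad\text{for }0\le j\le x.$$

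Thus $S=\{i:\mu_i(t)\le\theta\}$, and LMF prefers every load in $S$ to every load outside it. There are two cases.

(i) If $|S|\le p_t$, every load in $S$ is served. By the second term of the minimum in (8) and the induction hypothesis at $\theta$, the left side of (9) is

$$\sum_{i\in S}\big(a_i^t(\theta)-1-x_i(t-1)\big)\le\sum_i\big(a_i^{t-1}(\theta)-x_i(t-1)\big)^+\le\theta.$$

(ii) If $|S|>p_t$, exactly $p_t$ loads are served, all of them in $S$. By the first term of the minimum in (8) and the induction hypothesis at $\theta+p_t$, the left side of (9) is

$$\sum_{i\in S}\big(a_i^t(\theta)-x_i(t-1)\big)-p_t\le\sum_i\big(a_i^{t-1}(\theta+p_t)-x_i(t-1)\big)^+-p_t\le\theta.$$

This completes the induction. ∎

**Proof of Theorem 1(a).** The exposure is non-decreasing in $E$, so under (4) it is a plan. Run LMF with this plan. If $\mathbf b^k\prec^w\mathbf p$, then (3) gives $y_i(R_j(\mathbf p))\ge g_i^k-j$ for every $j$. By (5), $x_i(T)\ge g_i^k$. ∎

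**Proof of Theorem 1(b).** Suppose that (4) fails at $E$, so that $E<Nm$. Take $M\ge\ell$ with $M\ge R_0(\mathbf b^k)$ for all $k$. Since $\lceil E/\ell\rceil+m-1\le T$, the profiles $\mathbf p^{E,j}$ with $j<m$ fit in the horizon.

Suppose that a policy honors the menu, and let $\xi_i$ be the expected service of load $i$ during the common opening. If $j<m$ and $R_j(\mathbf b^k)\le E$, then $\mathbf p^{E,j}$ triggers clause $k$ by Lemma 1. Load $i$ receives at most $j$ slots after the opening, so $\xi_i\ge g_i^k-j$. Indices $j\ge m$ contribute zero to (3). Hence $\xi_i\ge y_i(E)$, and $E\ge\sum_i\xi_i\ge\sum_iy_i(E)>E$, a contradiction. ∎

### C. Proof of Theorem 3

Fix $E$. For $0\le j<m$, let $k(j)$ be the largest $k\in\{0,\dots,N\}$ with $\sum_{i\le k}(h_i-j)^+\le E/\rho$. Then $y_i(E)$ is the maximum of $(h_i-j)^+$ over those $j<m$ with $i\le k(j)$, and it is zero if there are none.

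**Part (a).** Bounding this maximum by a sum gives

$$\sum_iy_i(E)\le\sum_{j<m}\ \sum_{i\le k(j)}(h_i-j)^+\le mE/\rho.$$

So (4) holds for $\rho=m$.

For sharpness, list $n$ loads of each duration $1,\dots,m$ in increasing order, and let $E=\lceil\rho n\rceil$. Then $k(j)\ge(j+1)n$, so every load of duration $j+1$ has exposure at least $1$. The total is at least $mn$, which exceeds $E$ if $\rho<m$ and $n$ is large. Theorem 1(b) applies.

**Part (b).** Suppose that $y_i(E)\ge s\ge1$, with witness $j$. Each of the first $i$ loads has duration at least $j+s$, so $is\le E/\rho$. Thus at most $E/(\rho s)$ loads have exposure at least $s$. Summing over $s\le m$ gives $\sum_iy_i(E)\le H_mE/\rho$.

For sharpness, take $n$ loads of duration $m$, where $m!$ divides $n$, and let $E=\lceil\rho n\rceil$. Then $k(m-s)\ge n/s$ for each $s\le m$. The total exposure is at least $nH_m$, which exceeds $E$ if $\rho<H_m$ and $n$ is large. ∎

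### D. Proof of Theorem 4

We write $\kappa_s$ for $\kappa_s(E)$. It is non-decreasing in $s$.

**Part (a).** For sufficiency, take the menu with clauses $(\mathbf d(\mathbf h^{(k)}),\mathbf h^{(f(k))})$ for $k=1,\dots,N$. A policy that honors it attains $f$. By (1) and (3), $y_i(E)$ is the maximum of $(h_i-s+1)^+$ over those $s\ge1$ with $i\le f(\kappa_s)$, and it is zero if there are none. Since $f(\kappa_s)$ is non-decreasing in $s$,

$$y_i(E)=|\{s:1\le s\le h_i,\ i\le f(\kappa_s)\}|.$$

The condition $s\le h_i$ is equivalent to $i>u_s$. Hence $\sum_iy_i(E)$ is the left side of (6), and Theorem 1(a) applies.

For necessity, fix $E$ and take a policy that attains $f$ on the horizon $E+m$. Use test profiles with $\ell=1$ and $M=Nm$. By Lemma 1, $n^*(\mathbf p^{E,s-1})\ge\kappa_s$. A load completed on this profile must satisfy $h_i-x_i(E)<s$, and only $u_s$ loads have $h_i<s$. So the expected number of loads with

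$$h_i-x_i(E)<s\le h_i$$

is at least $(f(\kappa_s)-u_s)^+$. Load $i$ satisfies this condition for at most $x_i(E)$ values of $s$. Summing over $s$ and using $\sum_ix_i(E)\le E$ gives (6).

**Part (b).** If all durations equal $m$, then $u_s=0$ and $\kappa_s=\min(N,\lfloor E/(m-s+1)\rfloor)$. In that case (6) is (7), which proves necessity.

Now assume (7), and fix any demand profile and any $E$. Let $s_1>\dots>s_q$ be the indices $s\le m$ with $f(\kappa_s)>u_s$, and put

$$Z=E+u_{s_1}+\dots+u_{s_q}.$$

Counting the pairs $(i,\sigma)$ with $i\le k$ and $s\le\sigma\le h_i$ in two ways gives

$$\sum_{i\le k}(h_i-s+1)^+=\sum_{\sigma=s}^m(k-u_\sigma)^+.$$

Take $s=s_r$ and $k=\kappa_{s_r}$, and keep only the terms $\sigma=s_1,\dots,s_r$. This yields $E\ge r\kappa_{s_r}-(u_{s_1}+\dots+u_{s_r})$. Hence $\kappa_{s_r}\le\min(N,\lfloor Z/r\rfloor)$. By (7), $\sum_{r\le q}f(\kappa_{s_r})\le Z$. Subtracting $\sum_ru_{s_r}$ from both sides gives (6). ∎

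### E. Proof of Theorem 5

**Part (a).** For $f(n)=\lfloor n/H_m\rfloor$, the left side of (7) is at most $\sum_{s\le m}Z/(sH_m)=Z$.

For the converse, let $m!$ divide $n$, and take $N=mn$ loads of duration $m$. Supply $n$ units in each of the first $m$ slots. For a given $s\in\{1,\dots,m\}$, continue with $m-s$ slots of supply $N$ and then with zeros. An oracle can deal the first $mn$ units cyclically to $mn/s$ loads. Since $mn/s\ge n$, no load is served twice in one slot. Each of these loads receives $s$ units, so $n^*\ge mn/s$.

A policy with the stated guarantee must therefore have, in expectation, at least $mn/(\rho s)-C$ loads with $x_i(m)\ge s$. Summing over $s$ gives $mn\ge mnH_m/\rho-mC$. This fails for large $n$ when $\rho<H_m$.

**Part (b).** For $f(n)=(n-K)^+$, the left side of (7) equals

$$\sum_{n=K+1}^N\min(m,\lfloor Z/n\rfloor).$$

For $K=\lceil N/e\rceil$, this is at most $Z\ln(N/K)\le Z$. Conversely, let $K<N$ and $m=Z=N!$. Then (7) gives $1\ge\sum_{n=K+1}^N1/n\ge\ln\frac{N+1}{K+1}$, which is the stated bound. The case $K\ge N$ is immediate. ∎

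### F. Proof of Theorem 6

**Part (a).** At most $E/(sH_m)$ loads have $y_i(E)\ge s$, so $\mathbf y$ is a plan. For $s\le m$, let $n_s$ be the largest number of loads to which an oracle can give $s$ slots each. Since the consumers are ordered,

$$W^*\le\sum_{s=1}^m\ \sum_{i\le n_s}\delta_i(s).$$

By (1) and (2), $R_j(\mathbf p)\ge n_s(s-j)$ for $j<s$. If $i\le n_s/H_m$, it follows that $y_i(R_j(\mathbf p))\ge s-j$ for all $j$. Then (5) gives $x_i(T)\ge s$.

Because $\delta_i(s)$ is non-increasing in $i$, the first $\lceil n_s/H_m\rceil$ terms of $\sum_{i\le n_s}\delta_i(s)$ carry at least a fraction $1/H_m$ of that sum. Replacing the ceiling by the floor loses at most $\delta_1(s)$. Summing over $s$ proves the bound. Sharpness is Theorem 5(a), applied to the utility that equals $1$ for $h\ge m$ and $0$ otherwise.

**Part (b).** We may replace each $p_t$ by $\min(p_t,N)$.

If $U$ is convex, it is a non-negative combination of the functions $(h-j)^+$ with $j\ge0$. Serving loads $1,\dots,p_t$ in each slot gives $\sum_i(x_i(T)-j)^+=R_j(\mathbf p)$ for every $j$. By (1) and (2), each of these sums is as large as possible.

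If $U$ is concave, serve the loads cyclically. This uses all the energy and gives durations that differ by at most one, which is optimal.

If $U$ is neither convex nor concave, there are $j,r\in\{0,\dots,T-2\}$ with $\delta(j+2)>\delta(j+1)$ and $\delta(r+2)<\delta(r+1)$. Consider the profile $(1,1)$ followed by $j$ slots of supply $N$ and then by zeros. If the first two units go to the same load, the best final welfare is $NU(j)+\delta(j+1)+\delta(j+2)$. Otherwise it is at most $NU(j)+2\delta(j+1)$, with equality possible when they go to two different loads. An optimal policy must therefore give both units to one load. With $r$ in place of $j$, that same decision is strictly suboptimal. ∎

### G. Proof of Theorem 7

**Part (a).** Write $\rho=\rho(\mathbf v)$. A completed load runs at most $j$ steps in the $j$ largest slots, so it draws at least $V_j$ in the other slots. Hence

$$z^*(\mathbf p)\le R_j(\mathbf p)/V_j\qquad(0\le j<m).\tag{10}$$

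*Targets.* For real $\theta\ge0$, put $z_m^t(\theta)=\infty$, and for $0\le r<m$ put

$$z_r^0(\theta)=\frac{\theta}{\rho V_r},\qquad z_r^t(\theta)=\min\big\{z_r^{t-1}(\theta+p_t),\ z_{r+1}^{t-1}(\theta)\big\}.$$

By induction, these numbers are non-decreasing in $r$ and $\theta$. For $r<m$ they are finite and continuous in $\theta$. Unwinding the recursion and using (10),

$$z_0^T(0)=\min_{j\le\min(m-1,T)}\frac{R_j(\mathbf p)}{\rho V_j}\ \ge\ \frac{z^*(\mathbf p)}{\rho}.\tag{11}$$

Let $n^t(z,\theta)=\min\{r:z\le z_r^t(\theta)\}$. This is the number of steps that the target allows load $z$ to leave unfinished. It is non-decreasing in $z$ and non-increasing in $\theta$, and the recursion gives

$$n^t(z,\theta)\ge n^{t-1}(z,\theta+p_t),\qquad n^t(z,\theta)+1\ge n^{t-1}(z,\theta).\tag{12}$$

*Invariant.* Let $\mathbf F^t(z)$ list the powers of the steps that load $z$ has not run by the end of slot $t$. We maintain

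$$\int_0^\infty R_{n^t(z,\theta)}\big(\mathbf F^t(z)\big)\,dz\le\theta\qquad\text{for all }\theta\ge0.\tag{13}$$

At $t=0$, the power $v_s$ is counted exactly when $z\le z^0_{s-1}(\theta)$. The integral is therefore $\sum_sv_s\theta/(\rho V_{s-1})=\theta$.

Assume (13) at time $t-1$. The first inequality in (12) gives

$$\int_0^\infty R_{n^t(z,\theta)}\big(\mathbf F^{t-1}(z)\big)\,dz\le\theta+p_t.\tag{14}$$

*Decision in slot $t$.* Let $\varphi(z,\theta)$ be the $(n^t(z,\theta)+1)$-th largest entry of $\mathbf F^{t-1}(z)$, or zero if there is none. Put $\Phi(\theta)=\int_0^\infty\varphi(z,\theta)\,dz$.

The integrand is bounded by $v_1$ and vanishes for $z>z^t_{m-1}(\theta)$. It depends on $\theta$ only through the continuous breakpoints $z^t_r(\theta)$, so $\Phi$ is finite and continuous. By (14), $\Phi(0)\le p_t$. Also $z_{m-1}^t(\theta)=(\theta+p_1+\dots+p_t)/(\rho v_m)$, and only a bounded range of loads has been served so far. Hence $\Phi(\theta)\to\infty$ as $\theta\to\infty$.

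Choose $\theta^*$ with $\Phi(\theta^*)=p_t$. Each load $z$ with $\varphi(z,\theta^*)>0$ runs a step of that power. To verify (13) at time $t$, write $n=n^t(z,\theta)$ and $\bar n=n^t(z,\theta^*)$.

(i) If $\theta\ge\theta^*$, then $n\le\bar n$. Deleting the $(\bar n+1)$-th largest entry lowers $R_n$ by exactly $\varphi(z,\theta^*)$. The integral in (14) thus falls by $p_t$, which gives (13).

(ii) If $\theta<\theta^*$, then $n\ge\bar n$, and $R_n(\mathbf F^t(z))=R_{n+1}(\mathbf F^{t-1}(z))$. This also holds when no step is run, because both sides are then zero. The second inequality in (12) and the induction hypothesis give (13).

*Conclusion.* Take $t=T$ and $\theta=0$ in (13). Almost every load $z\le z_0^T(0)$ is completed. All decisions are constant on the pieces of a finite partition into left-open, right-closed intervals, apart from a final unserved ray. So every such load is completed, and (11) gives the claim.

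If the powers are equal, let $k^t(z)$ be the number of unfinished steps. Then

$$k^t(z)=\min\big\{k^{t-1}(z),\ \max\big(k^{t-1}(z)-1,\ n^t(z,\theta^*)\big)\big\},$$

which is non-decreasing in $z$ by induction. If every load runs its steps in the order $1,\dots,m$, the loads that have run a given step form an initial interval.

**Part (b).** Supply $1/m$ in each of the first $m$ slots. For a given $j<m$, continue with $j$ slots of supply $v_1/v_m$ and then with zeros.

An oracle completes the loads in $(0,1/V_j]$ as follows. It divides them into $m$ equal groups, which run steps $j+1,\dots,m$ during the first $m$ slots in the $m$ cyclic shifts of one pattern. This draws $1/m$ in each slot. The remaining $j$ steps fit in the later slots. Thus $z^*\ge1/V_j$.

For a causal policy, let $Z_j$ be the expected measure of the loads with at most $j$ unfinished steps after slot $m$. A guarantee of $z^*/\rho$ forces $Z_j\ge1/(\rho V_j)$. A load with exactly $k$ unfinished steps has drawn at least $V_k=\sum_{j=k}^{m-1}v_{j+1}$. Therefore

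$$1\ \ge\ \sum_{j=0}^{m-1}v_{j+1}Z_j\ \ge\ \frac{\rho(\mathbf v)}{\rho},$$

and so $\rho\ge\rho(\mathbf v)$. ∎

## References

[1] A. Nayyar, M. Negrete-Pincetic, K. Poolla and P. Varaiya, "Duration-differentiated services in electricity," arXiv:1404.1112, 2014.

[2] D. Gale, "A theorem on flows in networks," *Pacific J. Math.*, vol. 7, 1957.

[3] H. J. Ryser, "Combinatorial properties of matrices of zeros and ones," *Canad. J. Math.*, vol. 9, 1957.

[4] A. Nayyar, M. Negrete-Pincetic, K. Poolla and P. Varaiya, "Duration-differentiated energy services with a continuum of loads," arXiv:1408.5825, 2014.

[5] A. Nayyar, M. Negrete-Pincetic, K. Poolla and P. Varaiya, "Rate-constrained energy services: Allocation policies and market decisions," arXiv:1409.7034, 2014.

[6] Y. Mo, W. Chen, S. Z. Khong and L. Qiu, "A structure-tensor approach to integer matrix completion with applications to differentiated energy services," arXiv:1905.07532, 2019.

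[7] M. P. Evans, S. H. Tindemans and D. Angeli, "Minimizing unserved energy using heterogeneous storage units," *IEEE Trans. Power Syst.*, vol. 34, 2019.

[8] H. Chao and R. Wilson, "Priority service: Pricing, investment, and market organization," *Amer. Econ. Rev.*, vol. 77, 1987.

[9] C.-W. Tan and P. Varaiya, "Interruptible electric power service contracts," *J. Econ. Dynam. Control*, vol. 17, 1993.

[10] Y. Jiang, Z. Tan and Y. He, "Preemptive machine covering on parallel machines," *J. Combin. Optim.*, vol. 10, 2005.

[11] T. Ebenlendr, W. Jawor and J. Sgall, "Preemptive online scheduling: Optimal algorithms for all speeds," *Algorithmica*, vol. 53, 2009.

[12] L. Epstein, C. Imreh and A. Levin, "Class constrained bin covering," *Theory Comput. Syst.*, vol. 46, 2010.

[13] C. Fischer, *New Results on the Probabilistic Analysis of Online Bin Packing and its Variants*, Ph.D. thesis, University of Bonn, 2019.

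[14] H. Sariowan, R. L. Cruz and G. C. Polyzos, "SCED: A generalized scheduling policy for guaranteeing quality-of-service," *IEEE/ACM Trans. Netw.*, vol. 7, 1999.
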